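\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Limits of Generic Sparsity in Infinite-Width Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Every minimizer of the total variation regularized training problem for an infinite-width shallow ReLU network is a finite sum of Dirac deltas. Their number is bounded in terms of the number of regions that the $n$ inputs cut out in the weight space $\R^d$. By analogy with the Lasso, one might expect at most $n$ deltas once a null set of data is discarded. We show that this is false and determine the correct order. For $d\ge3$ and $n$ at least a constant times $d^2$, the largest number of deltas that occurs on a set of data of positive measure lies between $(cn/d^2)^{d-1}$ and $(Cn/d^2)^{d-1}$, where $c$ and $C$ are absolute constants. Thus genericity divides the effective sample size by $d$, but does not lower the exponent. The upper bound holds for almost all inputs and all labels. The lower bound holds on an open set of inputs and labels, for interpolation and for each positive regularization parameter. For fixed $d$ we also find an open set of data with $n^{(d-2)n}e^{O(n)}$ distinct sparsest minimizers, which is the largest possible order.
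\end{abstract}

\section{Introduction}

A shallow ReLU network with $N$ neurons is a function on $\R^d$ of the form $\sum_{i=1}^Nc^i\sigma(\langle w^i,\cdot\rangle)$, where $\sigma(t)=\max\{0,t\}$. A bias is included by taking the last coordinate of the input equal to one. By homogeneity the weights $w^i$ can be placed on the unit sphere. The width is then freed, as in \cite{Bach}, by passing to
\[
F_\mu(x)=\int_{\Sph}\sigma(\langle w,x\rangle)\,d\mu(w),\qquad \mu\in M(\Sph),
\]
where $M(\Sph)$ is the space of finite signed measures. Given inputs $X=(x^1,\dots,x^n)\in(\R^d)^n$ and labels $y\in\R^n$, we study the interpolation problem
\begin{equation}\label{P0}
\min_{\mu\in M(\Sph)}\|\mu\|_{\TV}\quad\text{subject to}\quad F_\mu(x^j)=y^j,\quad j=1,\dots,n,
\tag{$\mathcal P_0$}
\end{equation}
and, for $\lambda>0$, the regularized problem
\begin{equation}\label{Pl}
\min_{\mu\in M(\Sph)}\frac12\sum_{j=1}^n|F_\mu(x^j)-y^j|^2+\lambda\|\mu\|_{\TV}.
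\tag{$\mathcal P_\lambda$}
\end{equation}
Statements about \eqref{Pl} for $\lambda\ge0$ include \eqref{P0}. The Dirac deltas of a minimizer are the neurons of an optimal network.

\subsection{Sparsity and uniqueness of optimal networks: state of the art}

Representer theorems \cite{Boyer,BC} provide one minimizer with at most $n$ deltas. De Dios and Bruna \cite{DB} proved that all minimizers are finitely supported. Del Grande, Brune and Carioni \cite{DBC} obtained a refined bound from the dual certificate. This function is linear on each \emph{dual region}, that is, on each connected component of the complement of the hyperplanes $(x^j)^\perp$. A closed dual region therefore carries at most one delta of each sign. By \cite{Cover} the number of dual regions is at most
\begin{equation}\label{cover}
\Xi(n,d)=2\sum_{k=0}^{d-1}\binom{n-1}{k},
\end{equation}
with equality for generic inputs. For $n\ge d\ge2$, the quantity $\Xi(n,d)^{1/(d-1)}$ is comparable to $n/d$.

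The gap between $n$ and \eqref{cover} is tied to non-uniqueness. The solution set is a polytope \cite{MP,KMP}, and a minimizer with more than $n$ deltas cannot be a vertex. For scalar inputs, Boursier and Flammarion \cite{BF} prove uniqueness in a model with a skip connection. Kim, Mishkin and Pilanci \cite{KMP} construct particular data sets with a continuum of optimal interpolants. The uniqueness and stability theorems of \cite{DBC} assume that the evaluation vectors of the optimal neurons are linearly independent, which forces $N\le n$. For the Lasso, the analogous independence holds for almost every design and all responses \cite{Tib}. We are not aware of a published result locating the generic size of the support between $n$ and \eqref{cover}.

\subsection{Contributions of the paper}

We ask how much of the bound \eqref{cover} is due to degenerate data. Fix $\lambda\ge0$. Let $N_{\rm gen}(n,d)$ be the least integer such that, for Lebesgue almost every $(X,y)$, all minimizers of \eqref{Pl} have at most $N_{\rm gen}(n,d)$ deltas. We prove that there are absolute constants $C_0,C$ such that
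\begin{equation}\label{main}
\frac1{\sqrt d}\Big(\frac n{d^2}-1\Big)^{d-1}\ \le\ N_{\rm gen}(n,d)\ \le\ \Big(\frac{Cn}{d^2}\Big)^{d-1}
\qquad\text{for all } d\ge3,\ n\ge C_0d^2 .
\end{equation}
Up to a constant factor in the sample size, the generic maximum is the number of dual regions of $n/d$ inputs. In fixed dimension, a positive proportion of all dual regions can be occupied, and this survives every small perturbation of the inputs and labels.

The upper bound (Theorem~\ref{thm:upper}) starts from a dimension count. For generic inputs, the conditions expressing that the certificate reaches the value one have rank at most $n$ as functions of the inputs. We show that, when there are many such points, a typical hyperplane needed to tell them apart contributes an amount of order $d$ to this rank. The proof uses random sampling in the manner of Clarkson and Shor \cite{CS}, and the order shattering of Anstee, R\'onyai and Sali \cite{ARS}.

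For the lower bound (Theorem~\ref{thm:lower}), order $n^{d-1}$ equalities must continue to hold after a perturbation, although only $n$ dual variables can be adjusted. We first construct a special certificate with that many maximizers. The main step is to prove that each of its first order deformations preserving the maxima comes from a true deformation. This is analogous to the comparison of infinitesimal and finite motions of a framework \cite{AR}. We then replace each input by at most $d$ nearby inputs, chosen so that the dual variables compensate exactly the remaining directions.

Finally, we turn to the minimizers with the fewest deltas. They form a finite set \cite{KMP}. We prove in Theorem~\ref{thm:sparsest} that, for fixed $d\ge3$, its largest size is $n^{(d-2)n}e^{O(n)}$, and that this order is attained on an open set of data.

Our open sets are small and consist of clustered inputs, and the constant $C_0$ is large. The results delimit what can hold almost surely, and do not describe a typical random sample. We do not determine the best constant $C$ or treat the range $n<d^2$.

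\section{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis and $\one$ for a vector of ones. The measurement operator is $K\mu=K_X\mu=(F_\mu(x^j))_{j=1}^n$.

\subsection{Dual certificates and solution sets}

For $p\in\R^n$ let
\[
\eta_p(w)=\sum_{j=1}^np^j\sigma(\langle w,x^j\rangle).
\]
We call $p$ \emph{admissible} if $|\eta_p(w)|\le\|w\|$ for all $w$, and we set $\Ext(p)=\{w\in\Sph:|\eta_p(w)|=1\}$. The optimality conditions for \eqref{Pl}, $\lambda\ge0$, are
\begin{equation}\label{oc}
K\mu=y-\lambda p,\qquad \int\eta_p\,d\mu=\|\mu\|_{\TV}.
\end{equation}
The second condition says that $\mu$ is concentrated on $\Ext(p)$ and has the sign of $\eta_p$ there. Whenever the problem is feasible, some measure $\mu$ and some admissible $p$ satisfy \eqref{oc}; see \cite{DP} and \cite[Section 2]{DBC}. For $\lambda=0$ the dual maximum is attained because the admissible set is compact modulo the orthogonal complement of the range of $K$.

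\begin{lemma}\label{lem:oc}
Let $\lambda\ge0$ and let $p$ be admissible. If some measure satisfies \eqref{oc}, then the minimizers of \eqref{Pl} are exactly the measures satisfying \eqref{oc}.
\end{lemma}

\begin{proof}
We have $\|\mu\|_{\TV}\ge\int\eta_p\,d\mu=\langle p,K\mu\rangle$, which settles the case $\lambda=0$. For $\lambda>0$ it shows that the objective is at least
\[
\tfrac12\|K\mu-y+\lambda p\|^2+\lambda\langle p,y\rangle-\tfrac12\lambda^2\|p\|^2 .
\]
Hence the objective is at least the sum of the last two terms, with equality exactly under \eqref{oc}.
\end{proof}

The next observation is the source of the bound \eqref{cover} in \cite{DB,DBC}.

\begin{lemma}\label{lem:sep}
Let $p$ be admissible, and let $w\ne w'$ be unit vectors with $\eta_p(w)=\eta_p(w')=1$. Then $\langle w,x^j\rangle\langle w',x^j\rangle<0$ for some $j$ with $p^j\neq0$. In particular $|\Ext(p)|\le2\,\Xi(n,d)$.
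\end{lemma}

\begin{proof}
Otherwise $\eta_p(w+w')=2>\|w+w'\|$. So each closed dual region contains at most one unit vector with $\eta_p=1$. The same holds for $-p$.
\end{proof}

\subsection{Positive certificates and subset sums}

When all $p^j$ are positive, $\eta_p$ is the support function of a zonotope, a point of view used in \cite{WP}. For a family of vectors $(v^j)$ we write $v(J)=\sum_{j\in J}v^j$.

\begin{definition}
A finite family of nonzero vectors $(v^j)$ is \emph{normalized} if $\max_J\|v(J)\|=1$. A set $J$ attaining the maximum is \emph{extremal}, and $v(J)$ is then an \emph{extremal sum}.
\end{definition}

\begin{lemma}\label{lem:sums}
Suppose that all $p^j>0$ and that the family $v^j=p^jx^j$ is normalized. Then $p$ is admissible, $\eta_p\ge0$, and $\Ext(p)$ is the set of extremal sums. If $J$ is extremal, then $\langle v(J),x^j\rangle$ is positive for $j\in J$ and negative for $j\notin J$.
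\end{lemma}

\begin{proof}
The first assertions follow from $\eta_p(w)=\max_J\langle w,v(J)\rangle$. For the last one, expand $\|v(J)-v^j\|^2\le1$ when $j\in J$, and $\|v(J)+v^j\|^2\le1$ when $j\notin J$.
\end{proof}

In particular, distinct extremal sets give points in the interiors of distinct dual regions.

\section{Upper bounds on the number of Dirac deltas for generic inputs}

In this section $d\ge2$ and $m=d-1$. A family of vectors is in \emph{general position} if any $d$ or fewer of them are linearly independent.

\subsection{A rank constraint on the maximizers of the certificate}

\begin{lemma}\label{lem:rank}
There is a null set $\mathcal N\subset(\R^d)^n$, invariant under rescaling of the individual inputs, such that every $X\notin\mathcal N$ is in general position and has the following property. Let $p$ be admissible and let $W=\{w\in\Sph:\eta_p(w)=1\}$. For the indices $j$ with $p^j\ne0$ there are functions $\theta_j:W\to\R$ such that
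\begin{itemize}
\item[(i)] $\theta_j(w)=1$ if $\langle w,x^j\rangle>0$, and $\theta_j(w)=0$ if $\langle w,x^j\rangle<0$;
\item[(ii)] the functions $w\mapsto\theta_j(w)\langle b,w\rangle$ on $W$, over all such $j$ and all $b\in\R^d$, span a space of dimension at most $n$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to treat vectors $p$ without zero entries, since we can then take the union of the exceptional sets of all subfamilies of the inputs.

For disjoint sets $P,Z\subset\{1,\dots,n\}$ with $|Z|\le m$, define
\[
\phi_{P,Z}(V)=\min_{t\in\R^Z}\Big\|v(P)+\sum_{j\in Z}t_jv^j\Big\|^2
\]
on the open set of families $V=(v^1,\dots,v^n)$ in general position. The minimizing $t$ is unique and depends smoothly on $V$. Choose $n+1$ of these functions. The set where they all equal one and have linearly independent gradients is empty or a submanifold of dimension $dn-n-1$. The families obtained from it by multiplying each $v^j$ by a nonzero real number form a smooth image of a manifold of dimension $dn-1$, hence a null set. Let $\mathcal N$ be the union of these finitely many null sets and of the set of families not in general position.

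Now let $X\notin\mathcal N$, $v^j=p^jx^j$ and $w\in W$. Let $P$ and $Z$ be the sets of indices for which $\langle w,x^j\rangle$ is positive and zero, respectively. Then $|Z|\le m$. On the subspace $L=\{v^j:j\in Z\}^\perp$ we have $\langle v(P),u\rangle=\eta_p(u)\le\|u\|$ for $u$ near $w$, with equality at $w$. Differentiating, we find that $w$ is the orthogonal projection of $v(P)$ onto $L$. Therefore $\phi_{P,Z}(V)=1$ and $w=\sum_j\theta_j(w)v^j$, where $\theta_j(w)$ is $1$ on $P$, the minimizing $t_j$ on $Z$, and $0$ elsewhere. The derivative of $\phi_{P,Z}$ at $V$ in the direction $(b^1,\dots,b^n)$ is
\[
2\sum_j\theta_j(w)\langle b^j,w\rangle .
\]
So the dimension in (ii) is the rank of these gradients as $w$ ranges over $W$. It is at most $n$ because $X\notin\mathcal N$.
\end{proof}

\subsection{Maximizers on the boundaries of the dual regions}

Lemma~\ref{lem:rank} does not specify $\theta_j(w)$ when $\langle w,x^j\rangle=0$. We remove these values by discarding some of the points and some of the hyperplanes.

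\begin{lemma}\label{lem:sample}
Let $W\subset\R^m$ be finite. Let $\mathcal H$ be a finite family of affine hyperplanes, no $m+1$ of which have a common point. Suppose that any two points of $W$ are strictly separated by a member of $\mathcal H$. Then there are $W'\subset W$ and $\mathcal H'\subset\mathcal H$, with $|W'|\ge4^{-m}|W|$, such that the members of $\mathcal H'$ avoid $W'$ and any two points of $W'$ are separated by one of them.
\end{lemma}

\begin{proof}
For $w\in W$ let $Z(w)$ be the set of hyperplanes through $w$. Let $Q(w)$ be the intersection of the closed half-spaces that contain $w$ and are bounded by members of $\mathcal H\setminus Z(w)$. Let $b(w)$ be the point of $Q(w)$ nearest to the origin, and let $B(w)$ be the set of members of $\mathcal H\setminus Z(w)$ through $b(w)$. The sets $Z(w)$ and $B(w)$ are disjoint and have at most $m$ elements each.

Put each hyperplane in $\mathcal H'$ independently with probability $1/2$, and let
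\[
W'=\{w\in W:\ B(w)\subset\mathcal H',\ Z(w)\cap\mathcal H'=\emptyset\}.
\]
Some outcome has $|W'|\ge4^{-m}|W|$. For $w\in W'$, the closed cell of $\mathcal H'$ containing $w$ coincides with $Q(w)$ near $b(w)$. By convexity, $b(w)$ is also its nearest point to the origin.

Suppose that distinct $w,w'\in W'$ lie in the same cell. Then $b(w)=b(w')\in Q(w)\cap Q(w')$. A member of $\mathcal H$ strictly separating $w$ from $w'$ must contain this point. It then belongs to $B(w)\subset\mathcal H'$, a contradiction.
\end{proof}

\subsection{Counting under the rank constraint}

\begin{lemma}\label{lem:count}
Let $W\subset\R^m$ be finite and let $n\ge m^2$. Let $H_1,\dots,H_s$, with $s\le n$, be affine hyperplanes that avoid $W$ and together separate any two of its points. Let $\theta_j$ be the indicator of one side of $H_j$, and let $\Aff$ be the space of affine functions, all restricted to $W$. If $\dim\sum_j\theta_j\Aff\le n$, then
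\[
|W|\le d^{\,h+1}\frac{(2n)^m}{(m!)^2},\qquad h=\lceil\log_2d\rceil .
\]
\end{lemma}

\begin{proof}
Set $\mathcal V_j=\Aff+\sum_{i\le j}\theta_i\Aff$ and $\delta_j=\dim\mathcal V_j-\dim\mathcal V_{j-1}$. We order the hyperplanes greedily, choosing at each step one with the largest increment. The increment produced by a given hyperplane cannot grow when the space is enlarged. Hence
\begin{equation}\label{delta}
\delta_1\ge\delta_2\ge\dots\ge\delta_s,\qquad \sum_{j=1}^s(1+\delta_j)\le2n .
\end{equation}

For $Y\subset W$ let $\rk Y=\dim(\Aff|_Y)\le d$. Suppose that $\theta_1,\dots,\theta_{j-1}$ are constant on $Y$, and let $Y_0,Y_1$ be the parts of $Y$ where $\theta_j=0$ and $\theta_j=1$. Then $\mathcal V_{j-1}|_Y=\Aff|_Y$ and $\mathcal V_j|_Y=\Aff|_{Y_0}\oplus\Aff|_{Y_1}$, so
\begin{equation}\label{split}
\rk Y_0+\rk Y_1\le\rk Y+\delta_j .
\end{equation}

We use the following recursive notion from \cite{ARS}. Every nonempty $Y$ \emph{order-shatters} the empty set. It order-shatters a nonempty index set $S$ with least element $j$ if it has a subset on which $\theta_1,\dots,\theta_{j-1}$ are constant and whose two parts under $\theta_j$ both order-shatter $S\setminus\{j\}$.

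If $\theta_1,\dots,\theta_{j-1}$ are constant on $Y$, then $Y$ order-shatters at least $|Y|$ subsets of $\{j,\dots,s\}$. We check this by downward induction on $j$. For $j=s+1$ we have $|Y|\le1$. For the induction step, let $\mathcal S_0$ and $\mathcal S_1$ be the families obtained for $Y_0$ and $Y_1$. Then $Y$ order-shatters the members of $\mathcal S_0\cup\mathcal S_1$ and the sets $S\cup\{j\}$ with $S\in\mathcal S_0\cap\mathcal S_1$. These are $|\mathcal S_0|+|\mathcal S_1|\ge|Y|$ sets.

It remains to count the sets $S=\{t_1>t_2>\dots>t_k\}$ order-shattered by $W$. A set $Y$ that order-shatters $k$ indices meets all $2^k$ sign patterns of the corresponding hyperplanes. Its affine hull therefore has dimension at least $k$, that is, $\rk Y\ge k+1$. In particular $k\le m$.

Fix $a$ with $h<a\le k$. The set $W$ order-shatters $\{t_1,\dots,t_a\}$. Unfold the definition $h$ times, each time keeping the part of smaller rank. All indices used are at least $t_a$. By \eqref{delta} and \eqref{split}, each step replaces a rank $\varrho$ by at most $(\varrho+\delta_{t_a})/2$. The resulting set $Y$ still order-shatters $a-h$ indices, so
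\[
a-h+1\le\rk Y\le\delta_{t_a}+2^{-h}d\le\delta_{t_a}+1 .
\]
Consequently
\[
\prod_{t\in S}(1+\delta_t)\ge\prod_{a=1}^k\max\{1,a-h\}\ge k!\,d^{-h}.
\]
By \eqref{delta}, the sum of the left side over all $k$-element sets $S$ is at most $(2n)^k/k!$. We conclude that $|W|\le d^h\sum_{k=0}^m(2n)^k/(k!)^2$. The last of these $d$ terms is the largest, since $n\ge m^2$.
\end{proof}

\begin{theorem}[Generic upper bound]\label{thm:upper}
Let $d\ge2$, $n\ge d^2$ and $X\notin\mathcal N$. For all $y\in\R^n$ and all $\lambda\ge0$, the union of the supports of the minimizers of \eqref{Pl} has at most
\[
4\,d^{\,1+\lceil\log_2d\rceil}\,\frac{(8n)^{d-1}}{((d-1)!)^2}\ \le\ \Big(\frac{Cn}{d^2}\Big)^{d-1}
\]
points, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:oc} it suffices to bound $|\Ext(p)|$ for admissible $p$. Replacing $p$ by $-p$ if necessary, at least half of $\Ext(p)$ lies in $W=\{\eta_p=1\}\cap\Sph$. Choose $a\in\R^d$, not parallel to any input, with $\langle a,w\rangle>0$ for at least half of the points of $W$. Project these points radially onto the $m$-dimensional affine space $\{\langle a,\cdot\rangle=1\}$.

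By general position and Lemma~\ref{lem:sep}, Lemma~\ref{lem:sample} applies to the projected points and to the traces of the hyperplanes $(x^j)^\perp$ with $p^j\ne0$. On the resulting set $W'$, the functions $\theta_j$ of Lemma~\ref{lem:rank} that belong to $\mathcal H'$ are indicators of half-spaces. Radial projection multiplies all the functions in Lemma~\ref{lem:rank}(ii) by the same positive function, so it does not change the dimension of their span. Hence Lemma~\ref{lem:count} applies to $W'$, and $|\Ext(p)|\le4\cdot4^m|W'|$. The second inequality follows from $(d-1)!\ge(d/e)^{d-1}$.
\end{proof}

\section{Open sets of data with many Dirac deltas}

From now on $d\ge3$. For an integer $R\ge1$ and $0<\varepsilon\le(4dR)^{-2}$ we set
\[
I=\{-R,\dots,R\},\qquad s(i)=\sum_{k=1}^di_k,\qquad \Lambda=\{i\in I^d:s(i)=0\},\qquad r(j)=\sqrt{1+\varepsilon j}.
\]
For $\rho:I\to\R$ and $i\in I^d$, we write $\rho(i)=(\rho(i_1),\dots,\rho(i_d))$.

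\subsection{A certificate with many maximizers}

Let $\mathcal A$ be the space of maps $f:I^d\to\R^d$ of the form $f(i)=\sum_kb_k(i_k)$. The \emph{increments} of $f$ are the $2dR$ vectors $\Delta_{k,j}f=b_k(j)-b_k(j-1)$, $-R<j\le R$. They do not depend on the choice of the $b_k$. Our construction is based on the element
\begin{equation}\label{z}
z(i)=\frac1{\sqrt d}\Big(r(i)-\frac{\varepsilon s(i)}{2d}\,\one\Big),\qquad
\sqrt d\,\Delta_{k,j}z=\big(r(j)-r(j-1)\big)e_k-\frac{\varepsilon}{2d}\one .
\end{equation}
The points $z(i)$, $i\in\Lambda$, are distinct unit vectors with positive coordinates. Square roots of arithmetic progressions on orthogonal axes are a familiar source of repeated distances, cf.\ \cite{ER}. The role of the correction along $\one$ is to push all other points $z(i)$ inside the ball.

Fix $i^*\in\Lambda$ such that $z(i^*)$ spans an extreme ray of the cone generated by $z(\Lambda)$. The \emph{generators} of $f\in\mathcal A$ are
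\[
v^{k,j}(f)=\begin{cases}\Delta_{k,j}f,&j\le i_k^*,\\-\Delta_{k,j}f,&j>i_k^*,\end{cases}
\qquad\qquad v^0(f)=f(i^*)-\sum_{k,j}v^{k,j}(f).
\]
We index them by a single letter $\alpha$. They identify $\mathcal A$ linearly with $(\R^d)^{2dR+1}$. Let $J_i$ consist of $0$ and of the pairs $(k,j)$ for which $j-\frac12$ is not between $i_k$ and $i_k^*$. Then
\begin{equation}\label{Ji}
f(i)=\sum_{\alpha\in J_i}v^\alpha(f),
\end{equation}
and $J_{i^*}$ is the full index set.

\begin{lemma}\label{lem:zonotope}
The generators of $z$ form a normalized family, whose extremal sets are exactly the sets $J_i$ with $i\in\Lambda$. Moreover $|\Lambda|\ge(2R+1)^{d-1}/\sqrt d$.
\end{lemma}

\begin{proof}
The entries of $\sqrt d\,\Delta_{k,j}z$ have absolute value at most $\varepsilon$, and $2dR\varepsilon<1$. Hence a subset sum without $v^0$ has norm less than one. The subset sums containing $v^0$ are the vectors
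\[
u=z(-R\one)+\sum_k\sum_{j\in S_k}\Delta_{k,j}z,\qquad S_k\subset\{-R+1,\dots,R\}.
\]
Each differs from $z(0)=\one/\sqrt d$ by a signed sum of distinct increments, so it has positive coordinates. In particular $v^0\neq0$. Put $i_k=|S_k|-R$. Since $r(j)-r(j-1)$ is strictly decreasing, $u\le z(i)$ coordinatewise. Equality holds only when every $S_k$ is an initial segment, which corresponds to the subset $J_i$.

It remains to compute $\|z(i)\|$. Let $t=\varepsilon s(i)$ and $D=\sum_k(r(i_k)-1)^2$. Then $\|r(i)\|^2=d+t$ and $\sum_kr(i_k)=d+(t-D)/2$, which gives
\[
\|z(i)\|^2=1-\frac{t(t-2D)}{4d^2}.
\]
Now $0\le2D\le2d\varepsilon^2R^2<\varepsilon$, while $t\in\varepsilon\Z$. So $\|z(i)\|\le1$, with equality exactly when $s(i)=0$.

For the count, add $d$ independent uniform variables on $I$ and one independent uniform variable on $[-\frac12,\frac12]$. The sum has a symmetric unimodal density with maximum $M=|\Lambda|/(2R+1)^d$, and its variance is at most $d(2R+1)^2/12$. A density bounded by $M$ has variance at least $1/(12M^2)$, and the bound follows.
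\end{proof}

\begin{remark}
Take these $n=2dR+1$ generators as inputs. By Lemmas~\ref{lem:oc} and~\ref{lem:sums}, suitable labels give a minimizer with at least $(n/d)^{d-1}/\sqrt d$ deltas. The exceptional set in Theorem~\ref{thm:upper} therefore cannot be dropped. Geometrically, Lemma~\ref{lem:zonotope} describes a zonotope that lies in a ball and has, for fixed $d$, a positive proportion of its vertices on the boundary. Zonotopes with all vertices on a sphere are far more constrained \cite{MS}.
\end{remark}

\subsection{Deformations that preserve the maximizers}

For $Q\in SO(d)$, $\gamma\in\R^d$ with $\sum_k\gamma_k=d$, $\varepsilon'\in\R$ and $u\in\R^d$, put
\begin{equation}\label{family}
z_\omega(i)=\frac1{\sqrt d}\Big(Q\big(\sqrt{\gamma_k+\varepsilon'i_k}\big)_{k=1}^d-s(i)\,u\Big),\qquad\omega=(Q,\gamma,\varepsilon',u).
\end{equation}
This is a smooth family in $\mathcal A$ near the parameter $\bar\omega=(\mathrm{Id},\one,\varepsilon,\varepsilon\one/(2d))$, which gives $z$. It has $\binom d2+2d=d(d+3)/2$ parameters, and $\|z_\omega(i)\|=1$ for all $i\in\Lambda$. For $\rho:I\to\R$ define
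\[
T(\rho)=\{f\in\mathcal A:\ \langle f(i),\rho(i)\rangle=0\text{ for all }i\in\Lambda\}.
\]
Then $T(r)$ is the space of first order deformations of $z$ that preserve the norms $\|z(i)\|$, $i\in\Lambda$. We will show that it is exactly the tangent space of \eqref{family}. To bound its dimension, we use analytic continuation to replace the square roots by signs. We first choose these signs.

\begin{lemma}\label{lem:colour}
There are an odd prime $q$ and a map $\chi:\Z/q\Z\to\{\pm1\}$ with $\chi(0)=1$ and the following property. For all signs $c,c'$ and all sets $Y,Z\subset\Z/q\Z$ with at most three elements each, there is a residue $\xi$ such that $\chi=c$ on $Y+\xi$ and $\chi=c'$ on $Z-\xi$.
\end{lemma}

\begin{proof}
Choose the signs independently and uniformly, and fix $c,c',Y,Z$. The sets $Y+\xi$ and $Z-\xi$ are disjoint for all but at most nine values of $\xi$. Their union meets the corresponding union for at most $36$ values of $\xi$, including $\xi$ itself. So there are at least $(q-9)/36$ independent trials, each succeeding with probability at least $2^{-6}$. There are $O(q^6)$ choices of $c,c',Y,Z$, so a union bound gives the property for large $q$. Replace $\chi$ by $-\chi$ if necessary.
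\end{proof}

We fix $q$ and $\chi$, which do not depend on $d$, and regard $\chi$ also as a periodic function on $\Z$.

\begin{lemma}\label{lem:affine}
Let $R\ge4q$ and $c\in\{\pm1\}^d$. Suppose that $g_1,\dots,g_d:I\to\R$ satisfy $\sum_kg_k(i_k)=0$ for all $i\in\Lambda$ with $\chi(i)=c$. Then there are real numbers $\kappa,\beta_1,\dots,\beta_d$ with $\sum_k\beta_k=0$ such that $g_k(j)=\kappa j+\beta_k$ whenever $\chi(j)=c_k$.
\end{lemma}

\begin{proof}
Let $C_k$ be the set of residues where $\chi=c_k$. Call $a\in\prod_kC_k$ \emph{balanced} if its coordinates sum to zero modulo $q$. A balanced vector has an integer lift with sum zero and $|a_k|\le q$: take representatives in $[0,q)$ and subtract $q$ from the appropriate number of them.

\emph{Step 1: residue classes.} Fix such a lift, put $G_k(t)=g_k(a_k+qt)$, and fix three distinct indices $k,l,l'$. Let $t$ be such that $G_k(t\pm1)$ are defined, so that $|t|\le R/q$. Put $u=\lfloor-t/2\rfloor$. Shift the coordinates $k,l,l'$ of $a$ by $q$ times each of
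\[
(t+1,u,-t-u-1),\quad(t,u+1,-t-u-1),\quad(t,u,-t-u),\quad(t-1,u+1,-t-u).
\]
The four resulting points lie in $\Lambda$, because their coordinates $l,l'$ have absolute value at most $R/2+2q\le R$. The four equations give
\[
G_k(t+1)-G_k(t)=G_l(u+1)-G_l(u)=G_k(t)-G_k(t-1).
\]
Thus $g_k$ is affine on the residue class of $a_k$, with a slope that is the same for all coordinates of $a$.

\emph{Step 2: linking the classes.} Let $\nu,\nu+h\in C_k$. Choose arbitrary allowed residues in the coordinates other than $k,l,l'$, and call their sum $\tau$. By Lemma~\ref{lem:colour} there is $\xi$ such that
\[
\xi,\ \xi+h,\ \xi+2h\in C_l,\qquad \zeta_1,\zeta_2\in C_{l'},\quad\text{where }\zeta_j=-\tau-\nu-jh-\xi .
\]
We obtain four balanced vectors, whose coordinates $k,l,l'$ are
\begin{equation}\label{four}
(\nu,\xi+h,\zeta_1),\quad(\nu+h,\xi,\zeta_1),\quad(\nu,\xi+2h,\zeta_2),\quad(\nu+h,\xi+h,\zeta_2).
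\end{equation}
In particular, every element of $C_k$ occurs in a balanced vector. The first and last vectors show that the classes $\nu$ and $\nu+h$ have the same slope. Hence all slopes in Step~1 equal one number $\kappa$.

\emph{Step 3: the periodic part.} Subtract $\kappa j$ from each $g_k(j)$. The hypothesis is preserved, and each $g_k$ becomes a function on $C_k$. Choose $k$ for which the oscillation of $g_k$ on $C_k$ is largest, and choose $\nu,\nu+h$ realizing it. The equations for \eqref{four} give
\[
g_l(\xi+2h)-g_l(\xi)=2\big(g_k(\nu+h)-g_k(\nu)\big).
\]
The largest oscillation must therefore be zero. So the $g_k$ are constants, and their sum is zero.
\end{proof}

\begin{lemma}\label{lem:dim}
If $R\ge4q$, then $\dim T(r)\le d(d+3)/2$ for all sufficiently small $\varepsilon>0$.
\end{lemma}

\begin{proof}
We first prove the bound for $T(\chi)$. Let $f(i)=\sum_kb_k(i_k)$ belong to $T(\chi)$. For each $c\in\{\pm1\}^d$, Lemma~\ref{lem:affine} applies to $g_k=\langle b_k,c\rangle$. The vectors $c$ with a prescribed $k$-th coordinate span $\R^d$. Hence there are vectors $\kappa_k^\pm,\beta_k^\pm\in\R^d$ with
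\[
b_k(j)=j\,\kappa_k^{\chi(j)}+\beta_k^{\chi(j)} .
\]
Moreover, for every $c$,
\begin{equation}\label{cube}
\langle\kappa_1^{c_1},c\rangle=\dots=\langle\kappa_d^{c_d},c\rangle,\qquad\sum_k\langle\beta_k^{c_k},c\rangle=0 .
\end{equation}
The map sending a pair $(a^+,a^-)$ to the function $c\mapsto\langle a^{c_k},c\rangle$ is an isomorphism from $\R^{2d}$ onto the space
\[
\mathcal F_k=\spn\{c_l,\ c_kc_l:1\le l\le d\}
\]
of functions on $\{\pm1\}^d$. Since $d\ge3$, the intersection of the spaces $\mathcal F_k$ consists of the affine functions and has dimension $d+1$. Their sum has dimension $1+d+\binom d2$. So the solutions of \eqref{cube} form a space of dimension
\[
(d+1)+2d^2-\Big(1+d+\binom d2\Big)=2d^2-\binom d2 .
\]
The tuples $(b_k)$ representing $f=0$ are the constant tuples with sum zero, a space of dimension $d(d-1)$. Subtracting gives $\dim T(\chi)\le d(d+3)/2$.

The equations defining $T(\rho)$ have coefficients linear in $\rho$. By what we have shown, their matrix has a minor $P(\rho)$ of order $\dim\mathcal A-d(d+3)/2$ with $P(\chi)\ne0$. The function
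\[
\varepsilon\longmapsto P\big((\sqrt{1+\varepsilon j})_{j\in I}\big)
\]
is holomorphic near $0$. Its possible branch points $-1/j$, $j\ne0$, are distinct. Continue it along a loop based at $0$ that winds once around $-1/j$ when $\chi(j)=-1$, and does not wind around the other branch points. Since $\chi(0)=1$, its value on returning to $0$ is $P(\chi)\ne0$. So the function is not identically zero, and it does not vanish for small $\varepsilon>0$.
\end{proof}

\begin{proposition}[Description of the deformations]\label{prop:flex}
Let $R\ge4q$ and let $\varepsilon>0$ be sufficiently small. The derivative of $\omega\mapsto z_\omega$ at $\bar\omega$ is an isomorphism onto $T(r)$. In particular, $T(r)$ has codimension
\[
n_R=2d^2R-d(d+1)/2
\]
in $\mathcal A$. Moreover, if $f\in T(r)$ and $v^\alpha(f)\in\R\,v^\alpha(z)$ for every $\alpha$, then $f=0$.
\end{proposition}

\begin{proof}
The image of the derivative lies in $T(r)$. It consists of the maps
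\[
\sqrt d\,f(i)=A\,r(i)+\Big(\frac{\dot\gamma_k+\dot\varepsilon\,i_k}{2r(i_k)}\Big)_{k=1}^d-s(i)\,\dot u,
\]
where $A$ is skew-symmetric and $\sum_k\dot\gamma_k=0$. Suppose that such an $f$ satisfies $\Delta_{k,j}f=t_{k,j}\Delta_{k,j}z$ for some real numbers $t_{k,j}$. We claim that $(A,\dot\gamma,\dot\varepsilon,\dot u)=0$. This shows that the derivative is injective, hence onto $T(r)$ by Lemma~\ref{lem:dim}, and it then gives the last assertion as well.

By \eqref{z},
\begin{equation}\label{mod}
\big(r(j)-r(j-1)\big)Ae_k-\dot u\equiv-t_{k,j}\frac{\varepsilon}{2d}\one\pmod{\R e_k}.
\end{equation}
Comparing two values of $j$, we see that $Ae_k$ and $\dot u$ lie in $\spn\{e_k,\one\}$ for every $k$. As $d\ge3$, it follows that $\dot u=t\varepsilon\one/(2d)$ for some $t$. Also $Ae_k=a_k(\one-e_k)$ for some $a_k$, and skew-symmetry gives $a_k=-a_l$ for all $k\ne l$. With at least three indices this forces $A=0$. Now \eqref{mod} shows that every $t_{k,j}$ equals $t$. Thus $f=tz+b$ for a constant vector $b$.

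Since $f\in T(r)$, we have $t+\langle b,z(i)\rangle=0$ on $\Lambda$. For $k\ne l$, the three points $z(0)$ and $z(\pm(e_k-e_l))$ lie on a circle in a plane parallel to $\spn\{e_k,e_l\}$. They are not collinear, so $b_k=b_l=0$. Hence $b=0$, $t=0$, $\dot u=0$ and $f=0$. The formula for $f$ now gives $\dot\gamma=0$ and $\dot\varepsilon=0$.
\end{proof}

\subsection{Persistence under perturbation of inputs and labels}

\begin{definition}[Persistent inputs]
A normalized family $\bar X=(\bar x^1,\dots,\bar x^n)$, with collection of extremal sets $\mathcal J$, is \emph{persistent} if the following conditions hold.
\begin{itemize}
\item[(P1)] There is a continuous map $X\mapsto p(X)$ on a neighborhood of $\bar X$, with $p(\bar X)=\one$, such that $w^J(X):=\sum_{j\in J}p^j(X)x^j$ has norm one for every $J\in\mathcal J$.
\item[(P2)] The vectors $K_{\bar X}\delta_{\bar x(J)}$, $J\in\mathcal J$, span $\R^n$.
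\item[(P3)] The extremal sums have positive coordinates. The full index set is extremal, and its sum spans an extreme ray of the cone generated by the extremal sums.
\end{itemize}
\end{definition}

Condition (P1) deals with perturbations of the inputs, and (P2) with perturbations of the labels. Condition (P3) is used to add inputs and to include a bias.

\begin{proposition}\label{prop:persistent}
Under the assumptions of Proposition~\ref{prop:flex}, there is a persistent family of $n_R$ inputs whose set of extremal sums is $z(\Lambda)$.
\end{proposition}

\begin{proof}
Identify $\mathcal A$ with the direct sum of one block $\R^d$ for each $\alpha$, and write $v^\alpha=v^\alpha(z)$. By Proposition~\ref{prop:flex}, the space $\bigoplus_\alpha\R v^\alpha$ meets $T(r)$ only in $0$. Adding vectors supported in single blocks, one at a time, we obtain subspaces $U_\alpha\subset\R^d$ with $v^\alpha\in U_\alpha$ and
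\begin{equation}\label{complement}
\mathcal A=T(r)\oplus\bigoplus_\alpha U_\alpha .
\end{equation}
Let $m_\alpha=\dim U_\alpha$, so that $\sum_\alpha m_\alpha=n_R$. Choose a basis $(u^{\alpha,l})_l$ of $U_\alpha$ with sum $v^\alpha$. For small $\tau>0$ we take as inputs
\[
\bar x^{\alpha,l}=(1-\tau)\,v^\alpha/m_\alpha+\tau\,u^{\alpha,l}.
\]
For each $\alpha$, these again form a basis of $U_\alpha$ with sum $v^\alpha$.

A union of whole groups of inputs has the same sum as the corresponding set of generators. For any other subset, the sum converges as $\tau\to0$ to a vector $\sum_\alpha t_\alpha v^\alpha$, with all $t_\alpha\in[0,1]$ and some $t_\alpha\in(0,1)$. This vector is interior to a segment contained in the unit ball, so its norm is less than one. Thus, for small $\tau$, the family is normalized and its extremal sets are the unions of the groups indexed by $J_i$, $i\in\Lambda$. The choice of $i^*$ gives (P3).

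For (P1), consider the system
\[
\sum_lp^{\alpha,l}x^{\alpha,l}-v^\alpha(z_\omega)=0\qquad\text{for all }\alpha .
\]
It holds at $(X,p,\omega)=(\bar X,\one,\bar\omega)$. Its derivative in $(p,\omega)$ at that point is invertible, by \eqref{complement} and Proposition~\ref{prop:flex}. The implicit function theorem gives smooth solutions $p(X),\omega(X)$. By \eqref{Ji}, the sum corresponding to $i\in\Lambda$ is $z_{\omega(X)}(i)$, which has norm one.

For (P2), let $\pi\in\R^{n_R}$, and let $f_\pi\in\mathcal A$ have generators $\sum_l\pi^{\alpha,l}\bar x^{\alpha,l}$. The map $\pi\mapsto f_\pi$ is an isomorphism onto $\bigoplus_\alpha U_\alpha$. Lemma~\ref{lem:sums} and \eqref{Ji} give
\begin{equation}\label{pairing}
\langle\pi,K_{\bar X}\delta_{z(i)}\rangle=\langle f_\pi(i),z(i)\rangle,\qquad i\in\Lambda .
\end{equation}
If all these numbers vanish, then $f_\pi\in T(r)$, and $\pi=0$ by \eqref{complement}.
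\end{proof}

The next lemma fills the gaps between consecutive values of $n_R$.

\begin{lemma}\label{lem:add}
A persistent family of $n$ inputs can be extended to a persistent family of $n+1$ inputs, whose extremal sets are the old ones and $\{1,\dots,n+1\}$.
\end{lemma}

\begin{proof}
Let $w^*$ be the sum of all the inputs. By (P3) there is a unit vector $\xi\perp w^*$ with $\langle\xi,w\rangle<0$ for every other extremal sum $w$. For small $t>0$ put
\[
\bar x^{n+1}=(\cos t-1)\,w^*+(\sin t)\,\xi .
\]
Then $\|w^*+\bar x^{n+1}\|=1$. For the other extremal sums, $\|w+\bar x^{n+1}\|^2=1+2t\langle w,\xi\rangle+O(t^2)<1$. The non-extremal sums stay in the open ball when $\bar x^{n+1}$ is added. This identifies the extremal sets.

Condition (P1) holds with $p^{n+1}=-2\langle w^*(X),x^{n+1}\rangle/\|x^{n+1}\|^2$, where $w^*(X)$ is the continuation of $w^*$ given by (P1) for the old family. By Lemma~\ref{lem:sums}, the new extremal sum is the only one having a positive inner product with $\bar x^{n+1}$. This gives (P2) and the extreme ray condition. The new sum has positive coordinates for small $t$.
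\end{proof}

\begin{theorem}[Many deltas on an open set of data]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $d\ge3$, $n\ge C_0d^2$ and $\lambda\ge0$. There are an integer
\[
N\ge\frac1{\sqrt d}\Big(\frac n{d^2}-1\Big)^{d-1}
\]
and a nonempty open set $\mathcal U_\lambda\subset(\R^d)^n\times\R^n$ such that, for every $(X,y)\in\mathcal U_\lambda$:
\begin{itemize}
\item[(i)] the solution set of \eqref{Pl} is a polytope of dimension $N-n$;
\item[(ii)] every measure in its relative interior consists of exactly $N$ Dirac deltas, located in the interiors of distinct dual regions;
\item[(iii)] distinct minimizers $\mu$ represent distinct functions $F_\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $C_0=8q$, and let $R$ be the largest integer with $n_R\le n$. Then $R\ge4q$ and $2R+1>n/d^2-1$. Proposition~\ref{prop:persistent} and Lemma~\ref{lem:add} give a persistent family $\bar X$ of $n$ inputs with $N\ge|\Lambda|$ extremal sets. The bound on $N$ follows from Lemma~\ref{lem:zonotope}.

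For $X$ in a small open neighborhood $\mathcal O$ of $\bar X$, the weights $p^j(X)$ are positive and the non-extremal subset sums of $(p^j(X)x^j)$ remain in the open ball. By (P1) and Lemma~\ref{lem:sums}, $p(X)$ is admissible and $\Ext(p(X))=\{w^J(X):J\in\mathcal J\}$. Shrinking $\mathcal O$, we may assume that these points have positive coordinates and that the vectors $K_X\delta_{w^J(X)}$ span $\R^n$.

Let $\mathcal U_\lambda$ be the set of $(X,y)\in\mathcal O\times\R^n$ for which
\begin{equation}\label{polytope}
\sum_{J\in\mathcal J}c^JK_X\delta_{w^J(X)}=y-\lambda p(X)
\end{equation}
has a solution with all $c^J>0$. This set is nonempty. It is open because the system has full row rank and depends continuously on $(X,y)$.

By Lemma~\ref{lem:oc}, the minimizers are the measures $\sum_Jc^J\delta_{w^J(X)}$ with $c\ge0$ solving \eqref{polytope}. They all have total mass $\langle p(X),y-\lambda p(X)\rangle$, so they form a polytope. This proves (i) and (ii). Finally, the points $w^J(X)$ are pairwise non-parallel. The functions $\sigma(\langle w^J(X),\cdot\rangle)$ thus have their kinks on distinct hyperplanes and are linearly independent, which gives (iii).
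\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{main}.

\begin{remark}[Relation to sparse stability]
On $\mathcal U_0$ the dual solution is unique, by the spanning property. For the minimizers in (ii), the certificate reaches absolute value one only on the support, and no support point lies on the boundary of a dual region. So the localization condition (LC) of \cite{DBC} holds, and the boundary condition (ND) is not needed. Only the linear independence assumption fails, and it fails on an open set. Moreover, if $(X,y)\in\mathcal U_0$, then $(X,y+\zeta)\in\mathcal U_\lambda$ for all small $\lambda$ and $\zeta$. The same $N$ locations are therefore optimal under small label noise and regularization.
\end{remark}

\begin{remark}[Networks with a bias]
By (P3) and Lemma~\ref{lem:sums}, the inputs $\bar x^j$ lie in an open half-space. Rotate this half-space to $\{x_d>0\}$, then rescale each input so that its last coordinate is one, dividing its weight $p^j$ by the same factor. The proof of Theorem~\ref{thm:lower} applies to the new inputs, and gives a nonempty relatively open set of data with a constant last coordinate. Theorem~\ref{thm:upper} also holds for almost all such inputs, because $\mathcal N$ is invariant under rescaling. Hence \eqref{main} holds for networks with a penalized bias on $\R^{d-1}$. For planar inputs and $R\ge4q$, the construction has $n=18R-6$ and $N=3R^2+3R+1\sim n^2/108$.
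\end{remark}

\section{The number of sparsest minimizers}

We now show that the size of the solution set is also reflected in the solutions with at most $n$ deltas. We use the first selection lemma of B\'ar\'any \cite{Barany}, see \cite[Theorem 9.1.1]{Mat}. It states that for any $M\ge d$ points in $\R^{d-1}$, some point lies in the convex hulls of at least $c_d\binom Md$ of their $d$-element subsets. Throughout this section, $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from line to line.

For a finite spanning family $\mathcal B$ of a vector space, let $\beta(\mathcal B)$ be the largest number of bases contained in $\mathcal B$ whose open positive cones have a common point. Suppose that $\mathcal B'\subset\mathcal B$ spans a subspace $E$, and let $\mathcal B''$ be the image of $\mathcal B\setminus\mathcal B'$ in the quotient by $E$. Then
\begin{equation}\label{product}
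\beta(\mathcal B)\ge\beta(\mathcal B')\,\beta(\mathcal B'').
\end{equation}
Indeed, let $y'$ be a common point for $\mathcal B'$, and let $y''$ be a lift of a common point for $\mathcal B''$. For small $\tau>0$, the vector $y'+\tau y''$ has positive coordinates in every union of one chosen basis from each family.

\begin{lemma}\label{lem:slice}
There is $t_0=t_0(d)$ such that the following holds for $t_0\le t<R$. Fix $k$ and $j=\pm(t+1)$, and let
\[
\Sigma=\{z(i):\ i\in\Lambda,\ i_k=j,\ |i_l|\le t\text{ for }l\ne k\}.
\]
Then $\Sigma$ spans $\R^d$ and $\beta(\Sigma)\ge c_d\,t^{d(d-2)}$.
\end{lemma}

\begin{proof}
Choose $d-3$ of the free coordinates with absolute value at most $t/(2d)$. There remain at least $t/2$ choices for the last two. Thus $|\Sigma|\ge c_dt^{d-2}$.

A linear hyperplane $\xi^\perp$ contains at most $2(2t+1)^{d-3}$ points of $\Sigma$. Indeed, if $\xi$ is parallel to $e_k$, it contains none. Otherwise take distinct $l,l'\ne k$ with $\xi_l\ne0$, and fix all the other coordinates of $i$. The point $(r(i_l),r(i_{l'}))$ then lies on a fixed circle and on a fixed line.

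The set $\Sigma$ lies in an affine hyperplane that misses the origin. The selection lemma gives a point $a\ne0$ in the convex hulls of at least $c_d|\Sigma|^d$ subsets of size $d$. Discard a subset if $a$ and some $d-1$ of its points are linearly dependent. In that case one of these points lies in a proper subspace determined by $a$ and the others. So at most $C_d|\Sigma|^{d-1}t^{d-3}$ subsets are discarded, which is less than half of them for large $t$. Each remaining subset is a basis in which $a$ has positive coordinates.
\end{proof}

\begin{theorem}[Sparsest minimizers]\label{thm:sparsest}
Let $d\ge3$ and $\lambda\ge0$.
\begin{itemize}
\item[(i)] For all data $(X,y)$, at most $(C_dn^{d-2})^n$ minimizers of \eqref{Pl} have the least possible number of Dirac deltas.
\item[(ii)] For every sufficiently large $n$ there is a nonempty open set of data on which every minimizer has at least $n$ deltas, and at least $(c_dn^{d-2})^n$ minimizers have exactly $n$. These minimizers represent distinct functions.
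\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{oc}, the solution set is a polytope described by $n$ linear equations and by sign constraints on the masses at the points of $\Ext(p)$. A sparsest minimizer is a vertex. It is therefore determined by its support, which has at most $n$ points. Since $|\Ext(p)|\le C_dn^{d-1}$ by Lemma~\ref{lem:sep}, there are at most $(eC_dn^{d-2})^n$ possible supports.

(ii) Take $R$ as in the proof of Theorem~\ref{thm:lower}, and assume $t_0\ge4q$. Choose $\varepsilon$ so small that Proposition~\ref{prop:flex} holds with each radius $t\in[t_0,R]$ in place of $R$. Consider first the family $\bar X$ of Proposition~\ref{prop:persistent}.

For $i\in\Lambda$ let $\Phi_i$ be the array indexed by $\{1,\dots,d\}\times I$ that has the entry $z(i)\in\R^d$ in the positions $(k,i_k)$ and zero elsewhere. It represents the functional $(b_k)\mapsto\langle\sum_kb_k(i_k),z(i)\rangle$. By \eqref{complement} and \eqref{pairing}, the vectors $\Phi_i$ satisfy exactly the same linear relations as the vectors $K_{\bar X}\delta_{z(i)}$.

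Let $\mathcal B_t=\{\Phi_i:\max_k|i_k|\le t\}$ and $E_t=\spn\mathcal B_t$. Then $\dim E_t=n_t$ for $t_0\le t\le R$. Reading off the entries in the $2d$ positions $(k,\pm(t+1))$ defines a linear map $E_{t+1}/E_t\to(\R^d)^{2d}$. The points of each set $\Sigma$ in Lemma~\ref{lem:slice} contribute to just one of these positions, and they span it. The map is thus onto, and it is an isomorphism because $n_{t+1}-n_t=2d^2$. Hence \eqref{product} gives
\[
\beta(\mathcal B_R)\ge\prod_{t=t_0}^{R-1}\big(c_d\,t^{d(d-2)}\big)^{2d}\ge(c_dn^{d-2})^n
\]
for large $n$. Here we used Stirling's formula and $|n-2d^2R|\le2d^2$. Each application of Lemma~\ref{lem:add} appends a zero coordinate to the old evaluation vectors and adds one vector outside their span. By \eqref{product}, it does not decrease $\beta$.

We obtain a persistent family $\bar X$ of $n$ inputs and a nonempty open set of vectors $\bar y$ that have positive coordinates in at least $(c_dn^{d-2})^n$ bases of evaluation vectors. Choose such a $\bar y$ outside the span of any $n-1$ evaluation vectors. For $(X,y)$ near $(\bar X,\bar y+\lambda\one)$, each of these bases gives a nonnegative solution of \eqref{polytope} with exactly $n$ nonzero entries, and hence a minimizer. No minimizer has fewer deltas if $(X,y)$ is close enough. Otherwise, since the total masses are bounded, a limit would express $\bar y$ through fewer than $n$ evaluation vectors. The functions are distinct by the argument for Theorem~\ref{thm:lower}(iii).
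\end{proof}

\begin{thebibliography}{99}

\bibitem{ARS} R.~P. Anstee, L.~R\'onyai and A.~Sali. Shattering news. \emph{Graphs Combin.} 18:59--73, 2002.

\bibitem{AR} L.~Asimow and B.~Roth. The rigidity of graphs. \emph{Trans. Amer. Math. Soc.} 245:279--289, 1978.

\bibitem{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18(19):1--53, 2017.

\bibitem{Barany} I.~B\'ar\'any. A generalization of Carath\'eodory's theorem. \emph{Discrete Math.} 40:141--152, 1982.

\bibitem{BF} E.~Boursier and N.~Flammarion. Penalising the biases in norm regularisation enforces sparsity. In \emph{Advances in Neural Information Processing Systems} 36, 2023.

\bibitem{Boyer} C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay and P.~Weiss. On representer theorems and convex regularization. \emph{SIAM J. Optim.} 29:1260--1281, 2019.

\bibitem{BC} K.~Bredies and M.~Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. \emph{Calc. Var. Partial Differential Equations} 59:14, 2020.

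\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4:387--421, 1989.

\bibitem{Cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} EC-14:326--334, 1965.

\bibitem{DB} J.~de~Dios and J.~Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.

\bibitem{DBC} L.~Del~Grande, C.~Brune and M.~Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.

\bibitem{DP} V.~Duval and G.~Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.} 15:1315--1355, 2015.

\bibitem{ER} G.~Elekes and L.~R\'onyai. A combinatorial problem on polynomials and rational functions. \emph{J. Combin. Theory Ser. A} 89:1--20, 2000.

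\bibitem{KMP} S.~Kim, A.~Mishkin and M.~Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. arXiv:2411.07729, 2024.

\bibitem{MS} S.~Manecke and R.~Sanyal. Inscribable fans II: inscribed zonotopes, simplicial arrangements, and reflection groups. arXiv:2203.11062, 2022.

\bibitem{Mat} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{MP} A.~Mishkin and M.~Pilanci. Optimal sets and solution paths of ReLU networks. arXiv:2306.00119, 2023.

\bibitem{Tib} R.~J. Tibshirani. The lasso problem and uniqueness. \emph{Electron. J. Stat.} 7:1456--1490, 2013.

\bibitem{WP} Y.~Wang and M.~Pilanci. Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. arXiv:2311.10972, 2023.

\end{thebibliography}

\end{document}
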